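\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\Cl}{\mathsf{C}}
\newcommand{\PQ}{\overline{\mathrm{P}}_{Q}}
\newcommand{\PC}{\overline{\mathrm{P}}_{cl}}
\newcommand{\Adv}{\mathrm{Adv}}
\DeclareMathOperator{\tr}{tr}

\title{The Size of the Quantum Advantage in High-Dimensional $(n,d)\mapsto 1$ Random Access Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an $(n,d)\mapsto1$ random access code, a word of $n$ letters from an alphabet of size $d$ is stored in one $d$-level system, from which a randomly chosen letter must be guessed. The optimal classical average success probability is known. We ask how much a quantum system adds to it as $d\to\infty$. For a fixed integer $k\ge1$ and $n=\lfloor d^{\alpha}\rfloor$ with $1-\frac1k<\alpha<1-\frac1{k+1}$, we prove that the optimal advantage is of order $\sqrt{n^{k-1}/d^{k}}$. Two incompatible measurements attain this order if the receiver may merge outcomes. For $k\ge2$, decoding in orthonormal bases gives only the smaller order $(n/d)^k$, which disproves the conjecture that mutually unbiased bases are always optimal. For words of arbitrary length, we show that the ratio of the quantum and classical optima tends to one except at the birthday thresholds $n\asymp d^{1/2},d^{2/3},d^{3/4},\dots$, at each of which it stays bounded away from one. Finally, if $n\to\infty$ and $n=o(\sqrt d)$, the optimal advantage is $(1+o(1))/(2\sqrt d)$.
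\end{abstract}

\section{Introduction}

A basic question about a quantum communication protocol is how much it gains over the best classical protocol for the same task. Random access codes (RACs) are among the oldest tasks for which this question has been asked \cite{Wiesner,ANTV}. Today they serve as dimension witnesses, as tests of measurement devices and as building blocks in cryptography; see Ref.~\cite{Review} for a review.

In an $(n,d)\mapsto1$ RAC, Alice holds a random word of $n$ letters over an alphabet of size $d$ and sends one $d$-level system to Bob. Bob is given a random position and tries to name the letter there. As is usual when shared randomness is free \cite{ALMO}, we measure performance by the average success probability. Its optimal values for classical and quantum messages are denoted by $\PC$ and $\PQ$.

The classical problem is solved. Ambainis, Kravchenko, Sazim, Bae and Rai \cite{AKSBR} proved the conjecture of Ref.~\cite{THMB} that Alice should send a most frequent letter of her word. They also found that, for $n,d>2$, an optimal deterministic decoder answers each question by permuting the alphabet, so that it never merges two messages. They then gave a quantum RAC (QRAC) with two mutually unbiased bases (MUBs), which beats the classical value in every case they evaluated. They asked how tight the known upper bounds are and what further measurement settings can contribute.

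Much less is known about $\PQ$. It has been determined for $n=2$ \cite{FK} and for $(n,d)=(3,2)$ \cite{ALMO}. The recent exact results of Ref.~\cite{TJ} concern binary letters and messages of many qubits. The general bounds of Farkas, Miklin and Tavakoli \cite{FMT} and of de Vicente \cite{dV} are
\begin{equation}\label{eq:FMT}
\PQ\le\frac1n\Big(1+\frac{n-1}{\sqrt d}\Big)\quad(n\le d),\qquad
\PQ\le\frac1d\Big(1+\frac{d-1}{\sqrt n}\Big)\quad(n\ge d).
\end{equation}
For $n=\lfloor d^\alpha\rfloor$ with $1/2<\alpha<1$, the first bound exceeds $\PC$ by a factor that is a power of $d$. The matrix Chernoff inequality \cite{AW,Tropp} does better and gives $n\PQ\le 1/(1-\alpha)+o(1)$. However, when $1/(1-\alpha)$ is not an integer, $n\PC$ tends to its integer part. So neither method decides whether an advantage by a constant factor survives in high dimension. As for optimal strategies, Aguilar et al.\ \cite{ABMP} conjectured that a suitable choice of MUBs is always optimal. Miao et al.\ \cite{Miao} found bases that outperform the standard Galois MUBs for $n=3$ and $d=9,16,17$, which leaves other sets of MUBs open.

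Here we find the order of the optimal advantage $\Adv=\PQ-\PC$ for $n=\lfloor d^\alpha\rfloor$ and every fixed $0<\alpha<1$. It is governed by the birthday thresholds $n\asymp d^{1-1/k}$, at which some letter first occurs $k$ times in Alice's word. At each threshold with $k\ge2$ the advantage is of order $1/n$, comparable to $\PC$ itself. Between the thresholds,
\[
\Adv\asymp\sqrt{\frac{n^{k-1}}{d^{k}}}\qquad\text{for}\quad 1-\frac1k<\alpha<1-\frac1{k+1}.
\]
The upper bound follows from a noncommutative birthday estimate that holds for all measurements. The matching protocol for $k\geq 2$ merges measurement outcomes, which optimal classical decoders never do. We prove that in these ranges no choice of orthonormal bases reaches the optimal order. We also show, with no restriction on the growth of $n$, that the thresholds are the only places where $\PQ/\PC$ fails to tend to one as $d\to\infty$. For $1\ll n\ll\sqrt d$ we obtain the leading constant as well.

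Section~\ref{sec:2} fixes the notation, and Sec.~\ref{sec:3} estimates the classical value. Section~\ref{sec:4} bounds all quantum strategies. In Sec.~\ref{sec:5} we construct the protocols and derive the main theorems. Section~\ref{sec:6} compares them with earlier results, and Sec.~\ref{sec:7} concludes. Two longer upper bounds are proved in the appendices.

\section{Random access codes}\label{sec:2}

Let $X=\{0,\dots,d-1\}$ and $n,d\ge2$. Alice's word $x=x_1\dots x_n$ is uniform in $X^n$, and the symbols $\Pb$ and $\E$ always refer to this choice. A quantum decoding consists of one POVM $\{M^j_a\}_{a\in X}$ on $\mathbb C^d$ for each position $j$. We write
\[
M_j=M^j_{x_j},\qquad S=\sum_{j=1}^nM_j,\qquad S_T=\sum_{j\in T}M_j\quad\text{for }T\subseteq\{1,\dots,n\}.
\]
The random matrices $M_j$ are independent and satisfy
\begin{equation}\label{eq:iso}
0\le M_j\le\id,\qquad \E M_j=\id/d .
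\end{equation}
Given the decoding, Alice does best by sending a top eigenvector of $S$. The average success probability is then $\E\|S\|/n$, where $\|\cdot\|$ is the operator norm. Shared randomness only mixes strategies and cannot raise the optimum.

Let $L$ be the largest number of occurrences of a letter in $x$. The optimality of majority encoding \cite[Theorem 1]{AKSBR} says that $\PC=\E L/n$.

\begin{defn}[Values]
Let $\Cl=\E L$. Let $\Q$ be the maximum of $\E\|S\|$ over all decodings, and $\B$ the maximum over decodings in which every POVM is the measurement in an orthonormal basis.
\end{defn}

Thus $\PC=\Cl/n$, $\PQ=\Q/n$ and $\Adv=(\Q-\Cl)/n$. If every position uses the computational basis, then $\|S\|=L$. Hence $\Cl\le\B\le\Q$. Throughout, we put
\[
\rho=\frac nd,\qquad \mu_k=\binom nk\,d^{1-k}.
\]
Here $\mu_k$ is the expected number of sets of $k$ positions that carry the same letter. It satisfies $(k+1)\mu_{k+1}=\mu_k(n-k)/d\le\rho\mu_k$.

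\begin{defn}[Level]
For $2\le n\le d$, the \emph{level} of $(n,d)$ is the unique $k\ge1$ with $\mu_k\ge1>\mu_{k+1}$. A pair of level $k$ is \emph{regular} if $k=1$ or $\mu_k\ge\log d$.
\end{defn}

For example, if $n=\lfloor d^\alpha\rfloor$ with $1-\frac1k<\alpha<1-\frac1{k+1}$, then $(n,d)$ is regular of level $k$ for large $d$.

Logarithms are natural. When an integer $k$ (or $\ell$) is called fixed, $d$ is assumed sufficiently large in terms of it. The positive constants $c,c',K$, and those implied by $O(\cdot)$, $\lesssim$ and $\asymp$, then depend only on that integer. At a fixed level $k$, the bounds $(n/j)^j\le\binom nj\le n^j$ give
\begin{equation}\label{eq:level}
\rho\lesssim d^{-1/(k+1)},\qquad \mu_{k+1}\asymp\rho\mu_k,\qquad\text{and, if }k\ge2,\quad \mu_{k+1}\gtrsim\rho\ge d^{-1/2}.
\end{equation}

\section{Optimal classical values in high dimension}\label{sec:3}

The variable $L$ is the maximum load when $n$ balls are thrown into $d$ bins, and its typical size is well known \cite{RS}. We need its mean with an error smaller than the quantum advantage. Two standard tools suffice, and we also use them for the quantum protocols.

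\begin{lem}\label{lem:tools}
Let $E_1,\dots,E_m$ be events determined by $x$, with probabilities $p_1,\dots,p_m$.
\begin{enumerate}
\item[(a)] Let $X_1,\dots,X_m\subseteq X$ be disjoint. If each $E_i$ is an increasing function of the indicators $\mathbf 1[x_j=a]$ with $1\le j\le n$ and $a\in X_i$, then $\Pb(\text{no }E_i\text{ occurs})\le\exp(-\sum_ip_i)$.
\item[(b)] Suppose $E_i$ depends only on the letters in a set $T_i$ of positions, and $\sum_{i':\,T_{i'}\cap T_i\ne\emptyset}p_{i'}\le\sigma\le1/4$ for every $i$, where the sum includes $i'=i$. Then $\Pb(\text{no }E_i\text{ occurs})\ge\exp(-(1+12\sigma)\sum_ip_i)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The indicators $\mathbf 1[x_j=a]$ are negatively associated \cite{DR}. The probability is therefore at most $\prod_i(1-p_i)$.

(b) Put $y_i=(1+4\sigma)p_i\le2\sigma$. The product of $1-y_{i'}$ over the other events that share a position with $E_i$ is at least $1-2\sigma$, and $y_i(1-2\sigma)\ge p_i$. The Lov\'asz local lemma \cite[Lemma 5.1.1]{AS} then bounds the probability from below by $\prod_i(1-y_i)$. Finally, $1-y_i\ge\exp(-y_i/(1-2\sigma))$ and $(1+4\sigma)/(1-2\sigma)\le1+12\sigma$.
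\end{proof}

A given letter occurs exactly $k$ times with probability $(1-1/d)^{n-k}\mu_k/d$. Part (a) thus gives
\begin{equation}\label{eq:noclash}
\Pb(L<k)\le\exp\big(-(1-1/d)^{n-k}\mu_k\big)\le\exp\big(-(1-\rho)\mu_k\big).
\end{equation}

\begin{lem}\label{lem:classical}
For every $k\ge1$ we have $\Cl\le k+\mu_{k+1}$. For fixed $k\ge2$ and $\rho\le1/(4k)$,
\[
k-ke^{-\mu_k}-k\rho\mu_k\;\le\;\Cl\;\le\;k-e^{-\mu_k}+O(\rho\mu_k).
\]
\end{lem}

\begin{proof}
Since $(L-k)_+\le\binom{L}{k+1}$, we have $\Cl\le k+\mu_{k+1}-\Pb(L<k)$. This proves the first claim. Apply Lemma~\ref{lem:tools}(b) to the events that a given set of $k$ positions carries a single letter. We may take $\sigma=k\rho$, because $k\binom{n-1}{k-1}d^{1-k}\le k\rho$. Hence $\Pb(L<k)\ge e^{-\mu_k}-O(\rho\mu_k)$, which gives the upper bound. The lower bound follows from $\Cl\ge k-k\Pb(L<k)$ and Eq.~(\ref{eq:noclash}).
\end{proof}

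\section{Limits of quantum strategies}\label{sec:4}

Classically, the score exceeds $k$ only if $k+1$ letters coincide. A quantum score can also exceed $k$ through many small overlaps, so counting coincidences is no longer possible. We replace the counting by an operator version of the identity $\E[Zh(Z)]=\rho\,\E h(Z+1)$ for a Poisson variable $Z$ of mean $\rho$, which underlies the Stein--Chen method \cite{Chen}. The use of a convex derivative in the next lemma is in the spirit of the mean value trace inequality of Ref.~\cite{MJCFT}.

\begin{lem}\label{lem:trace}
Let $h:\mathbb R\to\mathbb R$ be continuously differentiable, with $h'$ nonnegative and convex. For every Hermitian $A$ and every $0\le M\le\id$,
\[
\tr[M\,h(A+M)]\le\tr[M\,h(A+\id)].
\]
\end{lem}

\begin{proof}
Let $H_s=A+M+s(\id-M)$. Fix $s$ and write all matrices in an eigenbasis of $H_s$, with eigenvalues $\lambda_a$. By convexity, the divided differences of $h$ satisfy
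\[
h_{ab}:=\int_0^1h'\big(t\lambda_a+(1-t)\lambda_b\big)\,dt\le\frac{h'(\lambda_a)+h'(\lambda_b)}2 .
\]
The derivative of $h(H_s)$ has entries $h_{ab}(\id-M)_{ab}$ \cite[Theorem V.3.3]{Bhatia}. Therefore
\[
\frac{d}{ds}\tr[Mh(H_s)]=\sum_ah'(\lambda_a)M_{aa}-\sum_{a,b}h_{ab}|M_{ab}|^2\ge\sum_ah'(\lambda_a)(M-M^2)_{aa}\ge0 .
\]
Integrating over $0\le s\le1$ proves the lemma.
\end{proof}

We also use the block Gram matrix $G=(M_i^{1/2}M_j^{1/2})_{i,j}$; the proof of the first bound in Eq.~(\ref{eq:FMT}) in Ref.~\cite{FMT} rests on the same idea. The matrices $G$ and $S$ have the same nonzero eigenvalues, with multiplicity. Let $\Gamma$ be $G$ with its diagonal blocks set to zero. Then, with $\|\cdot\|_F$ the Frobenius norm,
\begin{equation}\label{eq:gram}
G\le\id+\Gamma,\qquad \E\|\Gamma_{ij}\|_F^2=\E\tr[M_iM_j]=\frac1d\quad(i\ne j).
\end{equation}

\begin{thm}\label{thm:birthday}
For all $n,d$, all integers $k\ge1$ and every quantum decoding,
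\[
\E\tr\,(S-k\id)_+^2\le(k+1)\mu_{k+1},
\]
where $(\cdot)_+$ denotes the positive part. Consequently,
\begin{equation}\label{eq:upper}
\Q\le k+\sqrt{(k+1)\mu_{k+1}} .
\end{equation}
\end{thm}

\begin{proof}
For a set $T$ of $m$ positions, let $F_k(T)=\E\tr(S_T-k\id)_+^2$. We show by induction on $k$ that
\[
F_k(T)\le\frac{m(m-1)\cdots(m-k)}{k!\,d^k}.
\]
For $k=1$, apply Eq.~(\ref{eq:gram}) to the positions in $T$. Monotonicity of eigenvalues gives $\tr(S_T-\id)_+^2\le\tr\Gamma_+^2\le\|\Gamma\|_F^2$, and the last term has mean $m(m-1)/d$.

For $k\ge2$, let $h(t)=(t-k)_+^2$. It satisfies the assumptions of Lemma~\ref{lem:trace}, and $kh(t)\le th(t)$. By that lemma, independence and Eq.~(\ref{eq:iso}),
\[
kF_k(T)\le\sum_{j\in T}\E\tr[M_jh(S_T)]
\le\sum_{j\in T}\E\tr[M_jh(S_{T\setminus j}+\id)]
=\frac1d\sum_{j\in T}F_{k-1}(T\setminus j).
\]
This completes the induction. Equation~(\ref{eq:upper}) follows from $(\|S\|-k)_+^2\le\tr(S-k\id)_+^2$ and Jensen's inequality.
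\end{proof}

A first consequence holds in every dimension.

\begin{cor}\label{cor:three}
If $2\le n\le d$, then $\Adv<3/n$.
\end{cor}

\begin{proof}
Let $k$ be the level. Equation~(\ref{eq:upper}), with $k+1$ in place of $k$, gives $\Q\le k+1+\sqrt{\mu_{k+1}}$. For $2\le j\le k$ we have $\mu_j\ge3^{k-j}\mu_k$ and $(1-1/d)^{n-j}\ge1/e$. By Eq.~(\ref{eq:noclash}),
\[
k-\Cl\le\sum_{j=2}^k\Pb(L<j)\le\sum_{i=0}^{k-2}\exp(-3^i\mu_k/e).
\]
If $\mu_k\ge2$, the sum is less than $0.6$, and $\mu_{k+1}<1$. Otherwise $k\ge2$, the sum is less than $1.1$, and $\sqrt{\mu_{k+1}}\le\sqrt{2/3}<0.9$. In both cases $\Q-\Cl<3$.
\end{proof}

\section{Quantum advantage}\label{sec:5}

We now construct protocols. A \emph{block} is a set $\beta$ of letters, and $\Pi_\beta=\sum_{a\in\beta}|a\rangle\langle a|$ is its projector. Given disjoint blocks, the \emph{block Fourier basis} consists of the Fourier basis of each block, labelled by the letters of that block, together with the vectors $|a\rangle$ for letters outside the blocks. In a block of size $r$, every computational vector has overlap of modulus $r^{-1/2}$ with every Fourier vector. The protocol of Ref.~\cite{AKSBR} corresponds to a single block of size $d$, with the Fourier basis used at one position. We adapt both choices to $n$ and $d$.

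\subsection{QRAC with two bases}

The first protocol works near a threshold. It uses $\lfloor d/2\rfloor$ blocks of size two. Bob measures in the block Fourier basis at $m$ \emph{special} positions, and in the computational basis at the other, \emph{ordinary}, positions. A special position is twice as likely to reinforce a repeated letter, and when it does, it contributes more than half a point.

\begin{lem}\label{lem:window}
Fix $\ell\ge2$ and suppose that $\mu_{\ell-1}\ge\log d\ge\mu_\ell$. Then
\[
\B-\Cl\ge c\,\min(1,\mu_\ell)\,e^{-\mu_\ell}-O(\rho\mu_\ell+d^{-3/4}).
\]
\end{lem}

\begin{proof}
Write $\mu=\mu_\ell$ and $u=\ell m/n$. The hypotheses give $\rho\to0$ and $n\ge\mu_{\ell-1}\ge\max(\log d,\mu/\rho)$. So, for any constant $0<u_0\le1/8$, we can choose $m$ with $u_0/2\le u\max(1,\mu)\le u_0$.

For a block $\beta$, let $E_\beta$ be the event that one of its letters occupies at least $\ell$ ordinary positions. On this event $\|S\|\ge\ell$. Let $E'_\beta$ be the event that one of its letters occupies at least $\ell-1$ ordinary positions and some special position carries a letter of $\beta$. On this event
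\[
\|S\|\ge\big\|(\ell-1)|0\rangle\langle0|+|+\rangle\langle+|\,\big\|=\frac{\ell+\sqrt{(\ell-1)^2+1}}2=:\ell-1+\gamma,
\]
where $1/2<\gamma<1$. It follows that
\begin{equation}\label{eq:deficit}
\ell-\E\|S\|\le(1-\gamma)\,\Pb(\text{no }E_\beta)+\gamma\,\Pb(\text{no }E_\beta\cup E'_\beta)+\ell\,\Pb(\|S\|<\ell-1).
\end{equation}

Let $Y$ be the number of special positions in a uniformly chosen set of $\ell$ positions, and let $q_i$ be the probability that $Y=i$. The mean of $Y$ is $u$ and the mean of $Y(Y-1)$ is at most $u^2$. Hence $q_0\ge1-u$ and $q_1\ge u-u^2$. Counting only words in which exactly $\ell$ positions carry letters of $\beta$, we get
\[
\Pb(E_\beta\cup E'_\beta)\ge\Big[2\binom{n-m}{\ell}+4m\binom{n-m}{\ell-1}\Big]d^{-\ell}(1-2\rho),
\]
and the first term alone bounds $\Pb(E_\beta)$. Summing over the blocks,
\[
\sum_\beta\Pb(E_\beta)\ge(1-O(\rho))\,q_0\mu,\qquad
\sum_\beta\Pb(E_\beta\cup E'_\beta)\ge(1-O(\rho))(q_0+2q_1)\mu .
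\]
Put $s=u\mu$, so that $s\le u_0$. By Lemma~\ref{lem:tools}(a), the first two terms on the right of Eq.~(\ref{eq:deficit}) add up to at most
\[
e^{-\mu}\big[(1-\gamma)e^{s}+\gamma e^{-s+2us}\big]+O(\rho\mu).
\]
The bracket equals $1-(2\gamma-1)s+O(u_0s)$. We fix $u_0$ so small that it is at most $1-(\gamma-\frac12)s$. Note that $s\asymp\min(1,\mu)$.

Equation~(\ref{eq:noclash}), applied to the ordinary positions, gives
\[
\Pb(\|S\|<\ell-1)\le\exp\big(-(1-\rho)(1-u)\mu_{\ell-1}\big)\le d^{-3/4}.
\]
Therefore $\B\ge\ell-e^{-\mu}+c\min(1,\mu)e^{-\mu}-O(\rho\mu+d^{-3/4})$. Subtracting the upper bound on $\Cl$ in Lemma~\ref{lem:classical} proves the claim.
\end{proof}

\subsection{QRAC with merged outcomes}

The second protocol works between thresholds. Adding a projector of small overlap $\delta$ to $k\ge2$ equal rank-one projectors raises the top eigenvalue only by order $\delta^2$. To gain order $\delta$, we arrange for the first $k-1$ points to be scored on a whole subspace.

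Take $b$ disjoint blocks of size $r$, and call the smallest letter of a block its \emph{label}. Split the positions into $k+1$ groups whose sizes differ by at most one. Bob decodes as follows.
\begin{itemize}
\item In groups $1,\dots,k-1$, he measures in the computational basis. If the outcome lies in a block, he reports the label of that block. Otherwise he reports the outcome. The effect of the label of $\beta$ is thus $\Pi_\beta$.
\item In group $k$, he measures in the computational basis and reports the outcome.
\item In group $k+1$, he measures in the block Fourier basis and reports the outcome.
\end{itemize}

\begin{lem}\label{lem:merge}
Fix $k\ge1$ and let $(n,d)$ have level $k$. If the pair is regular, then $\Q\ge k+c\sqrt{\mu_{k+1}}$. Otherwise, $\Q\ge k+c\sqrt\rho-O(e^{-\mu_k})$.
\end{lem}

\begin{proof}
Let $\varphi=1/8$ for a regular pair, and $\varphi=1/(8\mu_k)$ otherwise. Choose
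\[
r=\Big\lceil\frac1{100\,\varphi\,\mu_{k+1}}\Big\rceil,\qquad b=\Big\lfloor\frac{\varphi d}{r}\Big\rfloor .
\]
Then $r\asymp1/(\varphi\mu_{k+1})$. Since $\varphi\mu_k\ge1/8$, Eq.~(\ref{eq:level}) gives $r\rho\lesssim1$. We also have $r\le\varphi d$. For $k=1$ this follows from $\mu_2\ge1/d$. For $k\ge2$ it follows from $r\lesssim\sqrt d$ and $\varphi\ge1/(8\log d)$. Hence $b\ge\varphi d/(2r)$.

Let $E_\beta$ be the event that each of the first $k-1$ groups contains the label of $\beta$, and each of the last two groups contains some letter of $\beta$. On this event,
\[
S\ge(k-1)\Pi_\beta+|a\rangle\langle a|+|f\rangle\langle f|
\]
for a computational vector $|a\rangle$ and a Fourier vector $|f\rangle$ of $\beta$. Thus $\|S\|\ge k+r^{-1/2}$. The groups are independent, each has at least $n/(2k+2)$ positions, and $r\rho\lesssim1$. Consequently
\[
\sum_\beta\Pb(E_\beta)\gtrsim b\,\rho^{k-1}(r\rho)^2\gtrsim\varphi\,r\,d\rho^{k+1}\ge\varphi\,r\mu_{k+1}\gtrsim1 .
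\]
By Lemma~\ref{lem:tools}(a), some $E_\beta$ occurs with probability bounded away from zero. We obtain
\[
\E\|S\|\ge k+c\sqrt{\varphi\mu_{k+1}}-k\,\Pb(\|S\|<k).
\]

For $k=1$ the last term vanishes. For $k\ge2$, at least $(1-\varphi)d$ letters lie outside the blocks, and $\|S\|\ge k$ if one of them occurs $k$ times. As in Eq.~(\ref{eq:noclash}),
\[
\Pb(\|S\|<k)\le\exp\big(-(1-\varphi)(1-\rho)\mu_k\big).
\]
For a regular pair this is at most $d^{-3/4}=o(\sqrt{\mu_{k+1}})$. Otherwise it is $O(e^{-\mu_k})$, and $\varphi\mu_{k+1}\asymp\rho$.
\end{proof}

\subsection{The order of the optimal advantage}

The two protocols can now be compared with Theorem~\ref{thm:birthday}.

\begin{thm}\label{thm:order}
Fix $k\ge1$. Let $d$ be sufficiently large and let $(n,d)$ have level $k$.
\begin{enumerate}
\item[(i)] If $k=1$ or $\mu_k\ge\log d$, then $\Q-\Cl\asymp\sqrt{\mu_{k+1}}$. Equivalently,
\[
\Adv\asymp\sqrt{n^{k-1}/d^{k}} .
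\]
\item[(ii)] If $k\ge2$ and $\mu_k<\log d$, then
\[
e^{-\mu_k}+\sqrt\rho\;\lesssim\;\Q-\Cl\;\lesssim\;e^{-\mu_k}+\sqrt{\rho\mu_k}.
\]
\end{enumerate}
The lower bounds are attained with the computational basis and one block Fourier basis, followed by classical processing of the outcome.
\end{thm}

\begin{proof}
For $k=1$, the upper bound follows from Eq.~(\ref{eq:upper}) and $\Cl\ge1$. For $k\ge2$, Eq.~(\ref{eq:upper}), Lemma~\ref{lem:classical} and Eq.~(\ref{eq:level}) give $\Q-\Cl\lesssim e^{-\mu_k}+\sqrt{\mu_{k+1}}$. In case (i) the first term is at most $1/d$ and can be dropped.

For the lower bound in case (i), Lemmas~\ref{lem:classical} and \ref{lem:merge} give $\Q-\Cl\ge c\sqrt{\mu_{k+1}}-\mu_{k+1}$. This suffices if $\mu_{k+1}\le c^2/4$. If $c^2/4<\mu_{k+1}<1$, then $\mu_k\gtrsim1/\rho$ exceeds $\log d$. Lemma~\ref{lem:window} with $\ell=k+1$ then gives $\Q-\Cl\gtrsim1$.

In case (ii), both $\rho\mu_k$ and $d^{-3/4}$ are $o(\sqrt\rho)$, and $\mu_{k-1}\ge1/\rho\ge\log d$. Lemma~\ref{lem:merge}, and Lemma~\ref{lem:window} with $\ell=k$, give respectively
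\[
\Q-\Cl\ge c\sqrt\rho-Ke^{-\mu_k},\qquad \Q-\Cl\ge c'e^{-\mu_k}-o(\sqrt\rho).
\]
Adding $(K+1)/c'$ times the second inequality to the first finishes the proof.
\end{proof}

The two sides in (ii) differ by a factor of at most $O(\sqrt{\log d})$. They have the same order when $\mu_k$ is bounded.

\subsection{Words of arbitrary length}

Next we drop every restriction on the growth of $n$. For long words both success probabilities are close to the guessing probability $1/d$, so we also compare their excesses over it.

\begin{thm}\label{thm:ratio}
For any sequence of pairs $(n,d)$ with $n\ge2$ and $d\to\infty$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\PQ/\PC\to1$;
\item[(b)] $(\PQ-1/d)/(\PC-1/d)\to1$;
\item[(c)] for no integer $k\ge2$ does $n/d^{1-1/k}$ have a limit point in $(0,\infty)$.
\end{enumerate}
\end{thm}

\begin{proof}
Since $1\le\Q/\Cl\le(\Q-\rho)/(\Cl-\rho)$, (b) implies (a). If (c) fails, some $\mu_k$ with $k\ge2$ has a positive finite limit along a subsequence. There, Lemma~\ref{lem:window} keeps $\Q-\Cl$ away from zero, while $\Cl\le k+o(1)$. So (a) implies (c).

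Assume (c). By a diagonal argument, it suffices to prove (b) along subsequences on which each $\mu_k$, $k\ge2$, tends to $0$ or to $\infty$. Suppose first that $\mu_{k+1}\to0$ for some $k\ge1$, and take the least such $k$. Then Theorem~\ref{thm:order} gives $\Q-\Cl\to0$. As $\Cl\ge1$ and $\rho\to0$, (b) follows.

In the remaining case every $\mu_k$ tends to infinity, so $\rho\ge d^{-o(1)}$. Let $I(s)=s\log(s/\rho)-s+\rho$, and let $t>\rho$ solve $I(t)=\log d$. We use the matrix Chernoff bound \cite{AW,Tropp}, which also follows from Lemma~\ref{lem:trace}. Indeed, for $\theta\ge0$ that lemma shows that $Z(\theta)=\E\tr e^{\theta S}$ satisfies
\[
Z'(\theta)=\sum_j\E\tr[M_je^{\theta S}]\le\frac{e^\theta}d\sum_j\E\tr e^{\theta(S-M_j)}\le\rho e^\theta Z(\theta).
\]
Thus $\theta\,\E\|S\|\le\log Z(\theta)\le\log d+\rho(e^\theta-1)$. The choice $\theta=\log(t/\rho)$ gives $\Q\le t$.

It remains to show that $\Cl-\rho\ge(1-o(1))(t-\rho)$. Convexity gives $\log d\le(t-\rho)\log(1+(t-\rho)/\rho)$, so $t-\rho\to\infty$. Also $I(t)\ge(t-\rho)^2/(2t)$. This implies $t\le\max(2\rho,8\log d)$ and $(t-\rho)^2=o(n)$.

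Fix $0<\varepsilon<1$ and let $m=\lceil\rho+(1-\varepsilon)(t-\rho)\rceil$. For large $d$, convexity and $I(\rho)=0$ give $I(m)\le(1-\varepsilon/2)\log d$. By Ref.~\cite{ZS}, for an integer $\rho<m<n$, a binomial variable with parameters $n$ and $1/d$ is at least $m$ with probability at least $1-\Phi(\sqrt{2D})$. Here $\Phi$ is the standard normal distribution function and
\[
D=m\log\frac m\rho+(n-m)\log\frac{n-m}{n-\rho}\le I(m)+\frac{(m-\rho)^2}{n-\rho}\le(1-\varepsilon/2)\log d+o(1).
\]
A given letter therefore occurs at least $m$ times with probability at least $d^{-1+\varepsilon/2-o(1)}$. Lemma~\ref{lem:tools}(a) yields $\Pb(L\ge m)\to1$. Since $L\ge\rho$ always, $\Cl-\rho\ge(1-\varepsilon-o(1))(t-\rho)$. As $\varepsilon$ is arbitrary, (b) follows.
\end{proof}

\subsection{QRAC with orthonormal bases}

The measurement in an orthonormal basis is the quantum counterpart of a classical decoder that permutes the alphabet. The next lemma, proved in Appendix~\ref{app:A}, limits what such measurements can do, however many different bases are used.

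\begin{lem}\label{lem:bases}
Fix $k\ge2$. If $(n,d)$ has level $k$, then $\B\le k+O(\mu_{k+1})$.
\end{lem}

\begin{thm}\label{thm:bases}
Fix $k\ge2$. If $d$ is sufficiently large, $\mu_k\ge\log d$ and $\mu_{k+1}<1$, then
\[
\B-\Cl\asymp\mu_{k+1}\asymp(\Q-\Cl)^2 .
\]
In particular, let $n=\lfloor d^\alpha\rfloor$, where $1/2<\alpha<1$ and $1/(1-\alpha)$ is not an integer. Then for all large $d$, no decoding by orthonormal bases is optimal.
\end{thm}

\begin{proof}
Recall that $\mu_{k+1}\asymp\rho\mu_k\ge d^{-1/2}$. Lemma~\ref{lem:classical} gives $\Cl\ge k-O(\mu_{k+1})$, so Lemma~\ref{lem:bases} gives $\B-\Cl\lesssim\mu_{k+1}$. The reverse inequality is Lemma~\ref{lem:window} with $\ell=k+1$. The relation with $\Q-\Cl$ is Theorem~\ref{thm:order}(i). For the stated values of $\alpha$ we have $\mu_{k+1}\to0$ at the level $k$ of the pair, and so $\B<\Q$.
\end{proof}

\subsection{The leading constant for short words}

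Below the first threshold we can go beyond the order of magnitude. Put $\eta=n/\sqrt d$. The following upper bound is proved in Appendix~\ref{app:B}.

\begin{lem}\label{lem:short}
Suppose that $n\to\infty$ and $\eta\to0$. Then $\Q\le1+(\frac12+o(1))\eta$. If Bob measures in $n$ mutually unbiased bases, then $\E\|S\|\le1+o(\eta)$.
\end{lem}

To match it, we use blocks of many sizes and many bases in each block.

\begin{thm}\label{thm:short}
If $n\to\infty$ and $n=o(\sqrt d)$, then
\[
\PQ=\frac1n+\frac{1+o(1)}{2\sqrt d},\qquad \Adv=\frac{1+o(1)}{2\sqrt d}.
\]
\end{thm}

\begin{proof}
We have $1\le\Cl\le1+\eta^2/2$. By Lemma~\ref{lem:short}, it is enough to show that $\B\ge1+(\frac12-o(1))\eta$.

Fix a positive integer $q$. For $i=1,\dots,q$, the prime number theorem provides a prime $r_i=(1+o(1))\,q/(i\eta^2)$. Take $\lfloor d/(qr_i)\rfloor$ blocks of size $r_i$, with all blocks disjoint, and call them the blocks of class $i$. Their number tends to infinity, since $d/r_i$ is of order $n^2$. A block of prime size $r$ has $r+1$ MUBs \cite{WF}. At position $j$, Bob uses basis number $j \bmod (r+1)$ in that block. Outside the blocks he uses the computational basis. Then $\|S\|\ge1$ for every word.

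Let $E_\beta$ be the event that two positions which use different bases in $\beta$ both carry letters of $\beta$. If $\beta$ has class $i$, this event implies $\|S\|\ge1+r_i^{-1/2}$. At most a fraction $1/(r_i+1)=o(1)$ of the pairs of positions use the same basis, and $nr_i/d\to0$. Counting words with exactly two letters in $\beta$, we find
\[
\sum_{\beta\text{ of class }i}\Pb(E_\beta)\ge(1-o(1))\,\frac{d}{qr_i}\cdot\frac{n^2r_i^2}{2d^2}=\frac{1-o(1)}{2i}.
\]
Put $s_i=\sqrt{i/q}$ and apply Lemma~\ref{lem:tools}(a) to the classes $i,\dots,q$. This gives
\[
\Pb\big(\|S\|\ge1+(s_i-o(1))\eta\big)\ge1-\exp\Big(-\sum_{i'=i}^q\frac1{2i'}\Big)-o(1)\ge1-s_i-o(1).
\]
Hence $\liminf(\B-1)/\eta\ge\sum_{i=1}^q(s_i-s_{i-1})(1-s_i)$. As $q\to\infty$, the sum tends to $\int_0^1(1-s)\,ds=\frac12$.
\end{proof}

\section{Remarks}\label{sec:6}

Table~\ref{tab} lists the first cases of our results. The advantage is not monotone in the word length. It is of order $d^{-1/2}$ up to the first threshold, falls to $d^{-3/4+o(1)}$ just beyond it, and then grows back to order $d^{-2/3}$ at the second threshold.

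\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c||c|c|c}
exponent & $\PC$ & optimal advantage & best advantage with bases\\ \hline\hline
$0<\alpha<1/2$ & $\sim1/n$ & $\sim1/(2\sqrt d)$ & $\sim1/(2\sqrt d)$\\
$1/2<\alpha<2/3$ & $\sim2/n$ & $\asymp\sqrt n/d$ & $\asymp(n/d)^2$\\
$2/3<\alpha<3/4$ & $\sim3/n$ & $\asymp n/d^{3/2}$ & $\asymp(n/d)^3$\\
$\alpha=1/2,\,2/3,\,3/4,\dots$ & $\asymp1/n$ & $\asymp1/n$ & $\asymp1/n$\\ \hline
\end{tabular}
\caption{Classical value and quantum advantage for $n=\lfloor d^\alpha\rfloor$, with $\alpha$ fixed and $d\to\infty$.}\label{tab}
\end{table}

These results bear on the question in Ref.~\cite{AKSBR} about the tightness of Eq.~(\ref{eq:FMT}). For $1\ll n\ll\sqrt d$, that bound overestimates $\PQ-1/n$ by a factor tending to two. For $n=\lfloor d^\alpha\rfloor$ with $1/2<\alpha<1$, it overestimates $\PQ$ by a power of $d$. Equation~(\ref{eq:upper}) is also useful at moderate sizes. For $n=d=100$, the choice $k=5$ gives $\PQ<0.059$, while Eq.~(\ref{eq:FMT}) gives $0.109$.

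They also address the number of measurements. For regular pairs of a fixed level, two incompatible measurements already give the optimal order of the advantage, so further measurements can improve only the constant. When $k\ge2$ and $\mu_{k+1}\to0$, merging outcomes is worth more than any number of additional bases.

Finally, the conjecture of Ref.~\cite{ABMP} fails in large prime dimensions, although sufficiently many MUBs exist there. For $1\ll n\ll\sqrt d$, every set of $n$ MUBs achieves at most a vanishing fraction of the optimal advantage, by Lemma~\ref{lem:short} and Theorem~\ref{thm:short}. Theorem~\ref{thm:bases} shows more generally that an upper bound derived for rank-one projective measurements need not hold for all QRACs.

\section{Conclusion}\label{sec:7}

We have found the order of the optimal quantum advantage in $(n,d)\mapsto1$ RACs for $n=\lfloor d^\alpha\rfloor$ with any fixed $0<\alpha<1$, and its leading constant for $1\ll n\ll\sqrt d$. For words of any length, majority encoding is asymptotically as good as every quantum strategy as $d\to\infty$, except at the birthday thresholds. For exponents $\alpha$ strictly between two consecutive values in $1/2,2/3,3/4,\dots$, optimal quantum decoders in large dimension cannot consist of orthonormal bases.

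Several questions remain. Our estimates leave a factor of up to $\sqrt{\log d}$ in the narrow range of Theorem~\ref{thm:order}(ii). We have not found the leading constants for fixed $n\ge3$, at the thresholds, or at levels $k\ge2$. For $n\ge d^{1-o(1)}$, Corollary~\ref{cor:three} and Theorem~\ref{thm:ratio} bound the advantage but do not give its order.

\appendix

\section{Upper bound for orthonormal bases}\label{app:A}

\begin{proof}[Proof of Lemma~\ref{lem:bases}]
Write $M_j=|u_j\rangle\langle u_j|$ with independent random unit vectors $u_j$. In this appendix $G$ is the $n\times n$ matrix with entries $G_{ij}=\langle u_i|u_j\rangle$, and $\lambda=\|G\|=\|S\|$. By Eq.~(\ref{eq:iso}), $\E\langle u_j|A|u_j\rangle=\tr A/d$ for every fixed matrix $A$.

Theorem~\ref{thm:birthday} and Eq.~(\ref{eq:level}) give
\[
\E(\lambda-k-1)_+\le\sqrt{(k+2)\mu_{k+2}}\le\sqrt{\rho\mu_{k+1}}\lesssim\mu_{k+1}.
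\]
It therefore suffices to show that $\Delta=\min\{1,(\lambda-k)_+\}$ has mean $O(\mu_{k+1})$.

\medskip\noindent\emph{Step 1: clusters.}
Let $\delta^2=1/(48k(k+1))$. Join distinct positions $i,j$ by an edge if $|G_{ij}|\ge\delta$. Given $u_i$, this has probability at most $1/(\delta^2d)$. Summing over spanning trees, we get, for a set $U$ of at most $k+1$ positions and any $i\in U$,
\begin{equation}\label{eq:tree}
\Pb(U\text{ is connected}\mid u_i)\lesssim d^{1-|U|}.
\end{equation}
Connectedness refers to the graph induced on $U$, so it depends only on the vectors indexed by $U$. Call a word \emph{good} if all components of the graph have at most $k$ vertices and
\begin{equation}\label{eq:rows}
\sum_{j:\,|G_{ij}|<\delta}|G_{ij}|^2\le\frac1{16k}\qquad\text{for every }i.
\end{equation}
By Eq.~(\ref{eq:tree}), the first condition fails with probability $O(\mu_{k+1})$. For the second, condition on $u_i$ and divide by $\delta^2$. The left side becomes a sum of independent variables in $[0,1]$ with total mean at most $\rho/\delta^2$, and the right side becomes $3(k+1)$. The scalar Chernoff bound and a union bound give a failure probability $O(n\rho^{3(k+1)})=O(d^{-2})$. Words that are not good thus contribute $O(\mu_{k+1})$ to $\E\Delta$.

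Now consider a good word with $\lambda>k$, and a unit vector $w$ with $Gw=\lambda w$. Let $J$ be the union of the components of size $k$, and $R$ the union of the smaller ones. Subscripts denote restrictions of $w$ and principal submatrices of $G$.

\medskip\noindent\emph{Step 2: small components carry little weight.}
For a component $U\subseteq R$, write
\[
G=\begin{pmatrix}G_U&Y\\Y^*&G_{U^c}\end{pmatrix}.
\]
Here $\|G_U\|\le k-1$, and $\|Y\|\le\|Y\|_F\le1/4$ by Eq.~(\ref{eq:rows}). Let $P$ be the spectral projector of $G_{U^c}$ for the interval $(k-\frac12,\infty)$. The compression $\widetilde G$ of $G$ to $\mathbb C^U\oplus\ker P$ has norm at most $k-\frac14$. If $\widetilde w$ is the projection of $w$ to this subspace, the eigenvalue equation gives
\[
(\lambda\id-\widetilde G)\widetilde w=(YPw_{U^c},\,0).
\]
Hence $\|w_U\|\le\|\widetilde w\|\le4\|YP\|_F$.

Let $V$ be the matrix with columns $u_j$, $j\notin U$. Then $V^*V=G_{U^c}$ and $VV^*=S_{U^c}$. So $VPV^*=g(S_{U^c})$, where $g(t)=t\,\mathbf 1[t>k-\frac12]$. It follows that $\|YP\|_F^2=\sum_{i\in U}\langle u_i|g(S_{U^c})|u_i\rangle$. Summing over the components,
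\[
\|w_R\|^2\le16Z_0,\qquad Z_0:=\sum_{\substack{U\text{ connected}\\1\le|U|<k}}\ \sum_{i\in U}\langle u_i|g(S_{U^c})|u_i\rangle .
\]
The variable $Z_0$ is defined and nonnegative for all words. Since $g(t)\lesssim(t-k+1)_+^2$, Theorem~\ref{thm:birthday} with $k-1$ in place of $k$ gives $\E\tr g(S_{U^c})\lesssim\mu_k$ for each fixed $U$. The matrix $S_{U^c}$ is independent of the vectors indexed by $U$. By Eq.~(\ref{eq:tree}),
\[
\E Z_0\lesssim\sum_{s=1}^{k-1}n^s\,d^{1-s}\,\frac{\mu_k}{d}\lesssim\rho\mu_k\lesssim\mu_{k+1}.
\]

\medskip\noindent\emph{Step 3: components of size $k$.}
Define, again for all words,
\[
Z_1=\sum_{U\cap U'=\emptyset}\ \sum_{i\in U,\,j\in U'}|G_{ij}|^2,\qquad
Z_2=\sum_{U}\ \sum_{i\in U,\,j\notin U}|G_{ij}|^2,
\]
where $U$ and $U'$ range over connected sets of size $k$. Equations~(\ref{eq:tree}) and (\ref{eq:level}) give
\[
\E Z_1\lesssim\mu_k^2/d\le\rho^2\mu_k^2\lesssim\mu_{k+1}^2,\qquad \E Z_2\lesssim\rho\mu_k\lesssim\mu_{k+1}.
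\]
Each component in $J$ has a Gram matrix of norm at most $k$, so $\|G_J\|\le k+\sqrt{Z_1}$. The block of $G$ between $J$ and $R$ has norm at most $\sqrt{Z_2}$, and $\|G_R\|\le\lambda$. Expanding $\lambda=w^*Gw$, we obtain
\[
\lambda\|w_J\|^2\le(k+\sqrt{Z_1})\|w_J\|^2+2\sqrt{Z_2}\,\|w_R\|.
\]
If $\|w_J\|^2\ge\frac12$, this gives $\lambda-k\le\sqrt{Z_1}+2Z_2+2\|w_R\|^2$. Otherwise $\Delta\le1\le2\|w_R\|^2$. Every good word therefore satisfies
\[
\Delta\le\sqrt{Z_1}+2Z_2+32Z_0,
\]
and the right side has mean $O(\mu_{k+1})$.
\end{proof}

\section{Upper bound for short words}\label{app:B}

\begin{proof}[Proof of Lemma~\ref{lem:short}]
Consider arbitrary POVMs. By Eq.~(\ref{eq:gram}), $\|S\|\le1+\|\Gamma\|$, and the numbers $t_{ij}=\|\Gamma_{ij}\|_F$ satisfy $\E t_{ij}^2=1/d$ for $i\neq j$. Fix $0<\varepsilon<1$ and put $\tau=\varepsilon\eta$. Call a block $\Gamma_{ij}$ \emph{large} if $t_{ij}>\tau$. Write $\Gamma=\Gamma'+\Gamma''$, where $\Gamma''$ consists of the large blocks. All $o(1)$ terms below are uniform in the decoding.

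For distinct $i,j,l$, independence gives
\[
\E\|\Gamma_{ji}\Gamma_{il}\|_F^2=\E\tr[M_jM_iM_lM_i]=d^{-2}\,\E\tr M_i^2\le d^{-2}.
\]
So the sum $W=\sum\|\Gamma_{ji}\Gamma_{il}\|_F^2$ over ordered triples of distinct positions satisfies $\E W\le\eta^4/n$.

\medskip\noindent\emph{Step 1: the small blocks.}
Expand
\[
\tr(\Gamma')^4=\sum_{i,j,l,m}\tr[\Gamma'_{ij}\Gamma'_{jl}\Gamma'_{lm}\Gamma'_{mi}].
\]
A term with two distinct indices is at most $\tau^2t_{ij}^2$. These terms have total mean at most $\varepsilon^2\eta^4$. The terms with three distinct indices add up to at most $2W$.

For four distinct indices, let $U_{ij}$ be the deterministic block matrix whose $(a,b)$ block is $(M^i_a)^{1/2}(M^j_b)^{1/2}$, for $a,b\in X$. Let $U'_{ij}$ be obtained from it by replacing every block of Frobenius norm greater than $\tau$ by zero. The mean of the term is then
\[
d^{-4}\tr[U'_{ij}U'_{jl}U'_{lm}U'_{mi}].
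\]
We have $U_{ij}=V_iV_j^*$, where the block column $V_i=((M^i_a)^{1/2})_{a\in X}$ is an isometry. Hence $\|U_{ij}\|\le1$ and $\|U_{ij}\|_F^2=d$. In particular, at most $N=d/\tau^2$ blocks are removed.

Suppose we keep only a set of blocks of a contraction, with at most $\sqrt N$ of them in each block column. The resulting matrix has norm at most $N^{1/4}$. Indeed, when it is applied to a vector $z=(z_b)$, its $a$-th output block has squared norm at most the sum of $\|z_b\|^2$ over the blocks kept in row $a$. Summing over $a$ gives at most $\sqrt N\|z\|^2$. Taking adjoints gives the same statement for rows.

The removed blocks split into two such sets. One comes from the rows with at most $\sqrt N$ removed blocks. The other comes from the remaining rows, of which there are at most $\sqrt N$. Consequently
\[
\|U'_{ij}\|\le1+2N^{1/4}\le3\sqrt{d/(\varepsilon n)} .
\]
We bound two factors in the trace by their operator norms and two by their Frobenius norms. The terms with four distinct indices then have total mean at most $n^4d^{-4}\cdot9d^2/(\varepsilon n)=9\eta^4/(\varepsilon n)$. Altogether,
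\begin{equation}\label{eq:small}
\E\|\Gamma'\|\le\big(\E\tr(\Gamma')^4\big)^{1/4}\le(\sqrt\varepsilon+o(1))\,\eta .
\end{equation}
For MUBs, $t_{ij}=d^{-1/2}\le\tau$ once $n\ge1/\varepsilon$, and so $\Gamma=\Gamma'$. Since $\varepsilon$ is arbitrary, this proves the second claim of the lemma.

\medskip\noindent\emph{Step 2: the large blocks.}
Let $\nu$ be the number of pairs $\{i,j\}$ with $t_{ij}>\tau$, and let $t_*=\max_{i\ne j}t_{ij}$. Markov's inequality gives $\E\nu\le1/(2\varepsilon^2)$. For each such pair $e=\{i,j\}$, let $H_e$ be the Hermitian matrix that keeps only the blocks $\Gamma_{ij}$ and $\Gamma_{ji}$. Then
\[
\Gamma''=\sum_eH_e,\qquad\|H_e\|\le t_*,\qquad\sum_{e\ne f}\|H_eH_f\|^2\le W.
\]
By the Cauchy--Schwarz inequality, $\sum_{e\ne f}\|H_eH_f\|\le\nu\sqrt W$. The matrix $\sum_eH_e^2$ has the same norm as the block matrix $(H_eH_f)_{e,f}$, and this norm is at most $t_*^2+\nu\sqrt W$. Hence $\|\Gamma''\|^2\le t_*^2+2\nu\sqrt W$, and
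\begin{equation}\label{eq:large}
\E\|\Gamma''\|\le\E t_*+(2\E\nu)^{1/2}(\E W)^{1/4}=\E t_*+o(\eta).
\end{equation}

\medskip\noindent\emph{Step 3: the largest overlap.}
Let $\Lambda(t)=\sum_{i<j}\Pb(t_{ij}>t)$. Then
\[
\int_0^\infty t\,\Lambda(t)\,dt=\frac12\sum_{i<j}\E t_{ij}^2\le\frac{\eta^2}4 .
\]
For $t\ge\tau$, each event $\{t_{ij}>t\}$ has probability at most $(\varepsilon n)^{-2}$ and depends on two positions. Lemma~\ref{lem:tools}(b), with $\sigma=2/(\varepsilon^2n)$, gives
\[
\Pb(t_*>t)\le1-e^{-(1+12\sigma)\Lambda(t)}\le(1+12\sigma)\big(1-e^{-\Lambda(t)}\big).
\]
For $s>0$ and $y\ge0$, maximizing $1-e^{-y}-sy$ over $y$ shows that
\[
1-e^{-y}\le sy+(1-s+s\log s)\,\mathbf 1[s<1].
\]
Take $s=t/\eta$ and $y=\Lambda(t)$, and integrate over $t$:
\[
\int_0^\infty\big(1-e^{-\Lambda(t)}\big)dt\le\frac\eta4+\eta\int_0^1(1-s+s\log s)\,ds=\frac\eta2 .
\]
Thus $\E t_*\le(\varepsilon+\frac12+o(1))\eta$. Together with Eqs.~(\ref{eq:small}) and (\ref{eq:large}), this yields
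\[
\Q\le1+\Big(\frac12+\varepsilon+\sqrt\varepsilon+o(1)\Big)\eta .
\]
Letting $\varepsilon\to0$ completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Wiesner} Wiesner S 1983 Conjugate coding \emph{SIGACT News} \textbf{15}(1) 78

\bibitem{ANTV} Ambainis A, Nayak A, Ta-Shma A and Vazirani U 2002 Dense quantum coding and quantum finite automata \emph{J. ACM} \textbf{49} 496

\bibitem{Review} de Oliveira Junior A, Zamora S, Brask J B, Chaves R and Tavakoli A 2026 Quantum prepare-and-measure scenarios: concepts and methods, arXiv:2610.20725

\bibitem{ALMO} Ambainis A, Leung D, Man\v{c}inska L and Ozols M 2008 Quantum random access codes with shared randomness, arXiv:0810.2937

\bibitem{AKSBR} Ambainis A, Kravchenko D, Sazim S, Bae J and Rai A 2024 Quantum advantages in $(n,d)\mapsto1$ random access codes \emph{New J. Phys.} \textbf{26} 123023, arXiv:1510.03045

\bibitem{THMB} Tavakoli A, Hameedi A, Marques B and Bourennane M 2015 Quantum random access codes using single $d$-level systems \emph{Phys. Rev. Lett.} \textbf{114} 170502

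\bibitem{FK} Farkas M and Kaniewski J 2019 Self-testing mutually unbiased bases in the prepare-and-measure scenario \emph{Phys. Rev.} A \textbf{99} 032316

\bibitem{TJ} Tan S and Jafar S A 2026 Optimal average success probabilities of binary $(n,n-1)$ and $(n,n-2)$ quantum random access codes, arXiv:2607.10414

\bibitem{FMT} Farkas M, Miklin N and Tavakoli A 2025 Simple and general bounds on quantum random access codes \emph{Quantum} \textbf{9} 1643

\bibitem{dV} de Vicente J I 2019 A general bound for the dimension of quantum behaviours in the prepare-and-measure scenario \emph{J. Phys. A: Math. Theor.} \textbf{52} 095304

\bibitem{AW} Ahlswede R and Winter A 2002 Strong converse for identification via quantum channels \emph{IEEE Trans. Inf. Theory} \textbf{48} 569

\bibitem{Tropp} Tropp J A 2012 User-friendly tail bounds for sums of random matrices \emph{Found. Comput. Math.} \textbf{12} 389

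\bibitem{ABMP} Aguilar E A, Borka{\l}a J J, Mironowicz P and Paw{\l}owski M 2018 Connections between mutually unbiased bases and quantum random access codes \emph{Phys. Rev. Lett.} \textbf{121} 050501

\bibitem{Miao} Miao R-H, Liu Z-D, Sun Y-N, Ning C-X, Li C-F and Guo G-C 2022 High-dimensional multi-input quantum random access codes and mutually unbiased bases \emph{Phys. Rev.} A \textbf{106} 042418

\bibitem{RS} Raab M and Steger A 1998 ``Balls into bins'': a simple and tight analysis \emph{Proc. RANDOM 1998} (Lecture Notes in Computer Science vol 1518) p 159

\bibitem{DR} Dubhashi D and Ranjan D 1998 Balls and bins: a study in negative dependence \emph{Random Struct. Algorithms} \textbf{13} 99

\bibitem{AS} Alon N and Spencer J H 2016 \emph{The Probabilistic Method} 4th edn (Wiley)

\bibitem{Chen} Chen L H Y 1975 Poisson approximation for dependent trials \emph{Ann. Probab.} \textbf{3} 534

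\bibitem{MJCFT} Mackey L, Jordan M I, Chen R Y, Farrell B and Tropp J A 2014 Matrix concentration inequalities via the method of exchangeable pairs \emph{Ann. Probab.} \textbf{42} 906

\bibitem{Bhatia} Bhatia R 1997 \emph{Matrix Analysis} (Springer)

\bibitem{ZS} Zubkov A M and Serov A A 2013 A complete proof of universal inequalities for the distribution function of the binomial law \emph{Theory Probab. Appl.} \textbf{57} 539

\bibitem{WF} Wootters W K and Fields B D 1989 Optimal state-determination by mutually unbiased measurements \emph{Ann. Phys.} \textbf{191} 363

\end{thebibliography}

\end{document}
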